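# A one-bit asymptotic identity for the heat equation on perturbed lattices in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a solution of the heat equation in $\mathbb R^d$ can be reproduced at time $T$ by point sources of strengths $\pm N^{-d}$, placed in advance near the lattice $N^{-1}\mathbb Z^d$. Suppose that the initial data are bounded by $\mu\in(0,1)$. For a Baire-generic displacement of the lattice points along one axis, which may be arbitrarily small, the best worst-case uniform error is
$$\exp\Big\{-(1+o(1))\big(\Gamma(2+\tfrac d2)\,\mathsf h(\mu)\big)^{\frac2{d+2}}(4\pi TN^2)^{\frac d{d+2}}\Big\}\quad\text{as }TN^2\to\infty .$$
Here $\mathsf h(\mu)$ is the entropy of a sign with mean $\mu$. No bounded displacement does better. On these perturbed lattices we deduce the sharp actuator density for approximate null control by one initial bang-bang impulse, and a one-bit sampling theorem with every exponent below the Krahmer–Ward entropy bound. For the unperturbed lattice we prove only the lower bound on the error.

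**Keywords.** Heat equation, perturbed lattice, one-bit quantization, bang-bang control

**Mathematics Subject Classification.** 35Q93, 93B05, 94A20, 41A46

## 1. Introduction

G. Wang, M. Wang and Y. Zhang [16, Theorem 1.2] extended the Shannon–Whittaker theorem to the equation
$$\partial_tu=\Delta u\ \text{ in }(0,\infty)\times\mathbb R^d,\qquad u(0,\cdot)=u_0. \tag{1.1}$$
Their asymptotic identity rebuilds $u(T,\cdot)$ from one real number at each point $n/N$, $n\in\mathbb Z^d$. When $TN^2\ge1$, its remainder is $O(e^{-TN^2})\|u_0\|_{L^2}$. They also treated perturbed points $\lambda_n$ with $|\lambda_n-n/N|\le\varepsilon/N$. By duality they showed that impulses of suitable real strengths at the lattice points cancel a given state with the same accuracy [16, Theorem 4.4].

We study the case in which each point carries only a sign. *How small can the remainder be if all the impulses have the same size?* Since a sequence of signs is not square summable, we work in $L^\infty$.

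Let $G_T(x)=(4\pi T)^{-d/2}e^{-|x|^2/4T}$. A *perturbation* is a bounded family $\eta=(\eta_n)_{n\in\mathbb Z^d}$ in $\mathbb R^d$, and we put $\lambda_n=(n+\eta_n)/N$. We seek identities
$$u(T,\cdot)=N^{-d}\sum_{n\in\mathbb Z^d}q_n\,G_T(\cdot-\lambda_n)+R(\cdot),\qquad q_n\in\{-1,1\}. \tag{1.2}$$
By scaling, the best worst-case remainder
$$\mathcal E_\eta(t,\mu):=\sup_{\|u_0\|_\infty\le\mu}\ \inf_{q}\ \|R\|_\infty$$
depends on $T$ and $N$ only through $t=TN^2$. Define
$$\mathsf h(\mu):=-\tfrac{1+\mu}2\ln\tfrac{1+\mu}2-\tfrac{1-\mu}2\ln\tfrac{1-\mu}2,\qquad H_\sigma(t):=\big(\Gamma(2+\tfrac d2)\,\sigma\big)^{\frac2{d+2}}(4\pi t)^{\frac d{d+2}} .$$
The number $H=H_\sigma(t)$ is the solution of
$$(2\pi)^{-d}\int_{\mathbb R^d}(H-t|\xi|^2)_+\,d\xi=\sigma. \tag{1.3}$$

All initial data are real. We write $\hat\nu(\xi)=\int e^{-ix\cdot\xi}d\nu(x)$, identify a sequence $(a_n)$ with the measure $\sum a_n\delta_n$, and denote by $e_d$ the last coordinate vector. Let $\mathscr X$ be the set of perturbations with $\eta_n\in\mathbb Re_d$ for all $n$ and $\sup_n|\eta_n|<1/2$. With the supremum metric it is a Baire space.

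**Theorem 1.1.** *Let $d\ge1$.*

*(i) If $\eta$ is any perturbation, $\mu\in(0,1)$ and $\sigma>\mathsf h(\mu)$, then $\mathcal E_\eta(t,\mu)\ge e^{-H_\sigma(t)}$ for all large $t$.*

*(ii) There is a residual set $\mathscr G\subset\mathscr X$ with the following property. Let $\eta\in\mathscr G$, $\mu\in(0,1)$ and $0<\sigma<\mathsf h(\mu)$. If $TN^2\ge t_0(\eta,\mu,\sigma)$, then every solution of (1.1) with $\|u_0\|_\infty\le\mu$ admits an identity (1.2) with*
$$\|R\|_\infty\le e^{-H_\sigma(TN^2)}. \tag{1.4}$$
*Consequently, $\ln(1/\mathcal E_\eta(t,\mu))\sim H_{\mathsf h(\mu)}(t)$ as $t\to\infty$.*

*(iii) If $\mu\in(0,1)$, $0<\sigma<\mathsf h(\mu)$ and $\varepsilon>0$ are given in advance, then (1.4) holds for large $TN^2$ with a periodic $\eta\in\mathscr X$ satisfying $\sup_n|\eta_n|\le\varepsilon$.*

Some comments follow.

**(a1)** Passing from real numbers to signs changes the exponent $TN^2$ into $(TN^2)^{d/(d+2)}$. In the plane the optimal remainder is $\exp\{-(1+o(1))\sqrt{8\pi\mathsf h(\mu)T}\,N\}$. The perturbation in (ii) is independent of $u_0$, $\mu$, $T$ and $N$, so the positions carry no information about the solution. It can be arbitrarily small, because $\mathscr G$ is dense.

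**(a2)** The lattice results [16, 17] for the heat equation use real strengths. The closest work on signs concerns band-limited functions on the line, sampled at $N$ times the Nyquist rate. Daubechies and DeVore [3] obtained superpolynomial accuracy, and Güntürk [7] obtained exponential accuracy. The best published rate known to us is about $2^{-0.102N}$, for amplitudes $\mu\le0.05$, due to Deift, Güntürk and Krahmer [5]. Krahmer and Ward [11] proved that the exponent cannot exceed $\mathsf h(\mu)N$. Other decoders are considered in [2, 4], and two-dimensional schemes in [10] and its references.

Theorem 3.1 below reaches every exponent below $\mathsf h(\mu)N^d$ with a plain convolution, after an arbitrarily small displacement of the points. For $d=1$ and $\mu=0.05$ this gives $2^{-0.998N}$.

**(a3)** We do not know whether (1.4) holds for $\eta=0$ and all $\sigma<\mathsf h(\mu)$. Our proof gives no efficient algorithm and no useful value of $t_0$. The signs are allowed to depend on the whole datum.

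**(a4)** The main new step is Proposition 2.3. It says that signs on $m$ slightly displaced points reproduce about $\sqrt m$ moments of *every* sufficiently small target, with an arbitrarily small loss of entropy.

Several tools come from elsewhere. The $L^2$ method for random perturbations is familiar from self-similar measures [13]. Repeated squaring of an uncovered set is Rogers' idea [14]; see also [12] for subset sums. Error feedback is the principle of $\Sigma\Delta$ modulation [3, 7]. Our filter uses the half-space factorization of Helson and Lowdenslager [8] and Dyn'kin's calculus [6]. Part (i) adapts the counting arguments of [9, 11].

Section 2 contains the proof of Theorem 1.1. Section 3 treats band-limited functions, and Section 4 treats controllability. The classical facts (A1)–(A5) are stated in the Appendix.

## 2. Proof of the main results

### 2.1. Some estimates on polynomials

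Fix $\sigma_1>0$ and $A\ge1$. For a large integer $m$, set
$$k=\lceil A\sqrt m\,\rceil,\quad \kappa=\sigma_1/k,\quad \varepsilon_0=e^{-m^{0.32}},\quad \varepsilon_1=e^{-m^{0.47}},\quad \varepsilon_2=e^{-m^{0.48}} .$$
In Sections 2.1–2.3, the constants $c,C>0$ are independent of $m$.

Let $\mathcal P$ be the space of real polynomials of degree less than $k$, with norm $\|p\|=\max_{[0,m]}|p|$. Put
$$B(x)=1\ \ (0\le x\le m),\qquad B(x)=\varepsilon_2^{-1}e^{\kappa(x-m)}\ \ (x>m).$$
For $E\subset[0,m]$ define
$$\mathcal K_E=\{p\in\mathcal P:\ |p|\le B\text{ on }[0,\infty)\setminus E\},\qquad \mathcal D=\mathcal K_{[0,m]} .$$
Applying (A2) to $[m,2m]$ gives
$$\|p\|\le e^{C\sqrt m}\quad\text{for }p\in\mathcal D. \tag{2.1}$$

**Lemma 2.1.** *Let $G\subset[0,m]$ be $1$-separated. Suppose that every point of $[0,m]$ is within $2m^{0.9}$ of at least $\sqrt m$ points of $G$. For large $m$,*
$$\|p\|\le e^{m^{0.46}}\max_G|p|\quad\text{for all }p\in\mathcal P .$$

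*Proof.* Let $\|p\|=|p(x_0)|=1$. By (A2), $|p|\le e^{Cm^{0.45}}$ on the complex disc of radius $8m^{0.9}$ about $x_0$. Interpolate $p$ at $r=\lceil m^{0.455}\rceil$ points of $G$ within $2m^{0.9}$ of $x_0$. By Cauchy's estimate, the error at $x_0$ is at most $3^{-r}e^{Cm^{0.45}}\le\frac12$. Lagrange's formula now gives $\frac12\le r(2m^{0.9})^r\max_G|p|$. ∎

The next lemma identifies $\sigma_1$ as the entropy needed per unit length.

**Lemma 2.2.** *Let $E\subset[0,m]$ be a finite union of intervals, of measure $r\ge m^{0.6}$. Then, uniformly in $E$ as $m\to\infty$,*
$$\operatorname{vol}\mathcal K_E\le e^{(\sigma_1+o(1))r}\operatorname{vol}\mathcal K_\emptyset .$$

*Proof. Step 1. If $r\le m^{0.99}$ and $p\in\mathcal K_E$, then*
$$\ln|p|\le Cm^{-0.001}\sqrt r\quad\text{on }[m,m+r]. \tag{2.2}$$
By (A1), $\ln\|p\|\le C\sqrt r\le Cm^{0.495}$. Using also $|p|\le B$ on $(m,2m]$, and (A2) outside $[0,2m]$, we get
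$$\ln|p(m+x)|\le Cm^{0.495}+C\sqrt m\,|x/m|^{3/4}\quad(x\in\mathbb R).$$
In each half-plane, $\ln|p|$ is at most the Poisson integral of its boundary values. So the same estimate holds for complex $x$.

Put $L=m^{0.996}$. Then $\ln|p(m+x)|\le Cm^{0.497}$ for $|x|\le L$. Hence a Taylor polynomial $\tilde p$ of degree $O(m^{0.497})$ differs from $p$ by at most $1$ within distance $L/2$ of $m$. We have $|\tilde p|\le2$ on $[m-L/2,m+r]$, except on a set of measure at most $2r$. By (A1), $\ln|p|\le Cm^{0.497}\sqrt{r/L}+2$ on this interval. This proves (2.2).

*Step 2. We bound $\operatorname{vol}\mathcal K_\emptyset$ from below.* Volumes may be computed in the monomial basis. Choose $x_1,\dots,x_k\in[0,\infty)$ maximizing
$$F=\prod_{i<j}|x_i-x_j|\Big/\prod_iB(x_i).$$
The maximum exists because $1/B$ is upper semicontinuous and decays exponentially. Let $L_i$ be the Lagrange polynomials of these nodes. Maximality gives $B(x_i)L_i\in\mathcal K_\emptyset$. Taking their symmetric convex hull, we find
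$$\operatorname{vol}\mathcal K_\emptyset\ge 2^k/(k!\,F). \tag{2.3}$$
If $x_i\le m$, then $\|L_i\|=1$. Write $x=m\cos^2(\vartheta/2)$. By (A3), the nodes in $[0,m]$ are $1/k$-separated in $\vartheta$. Thus at most $1+\pi k\sqrt{r/m}\le C\sqrt r$ nodes lie in $[m-r,m]$.

*Step 3. We push the nodes out of $E$.* Let
$$\Psi(x)=\inf\{x':\ |[0,x']\setminus E|>x\}.$$
This map does not decrease distances, and $\Psi(x)=x+r$ for $x\ge m-r$. For $p\in\mathcal K_E$ we have $|p(\Psi(x_i))|\le\beta_iB(x_i)$, where
$$\beta_i=1\ \ (x_i<m-r),\qquad \beta_i=\varepsilon_2^{-1}e^{\kappa r}\ \ (m-r\le x_i\le m),\qquad \beta_i=e^{\kappa r}\ \ (x_i>m).$$
The Vandermonde formula and (2.3) give $\operatorname{vol}\mathcal K_E\le k!\,(\prod_i\beta_i)\operatorname{vol}\mathcal K_\emptyset$.

If $r>m^{0.99}$, then $\sum\ln\beta_i\le\sigma_1r+Cm^{0.98}$. If $r\le m^{0.99}$, we replace the middle value of $\beta_i$ by the bound from (2.2). It occurs at most $C\sqrt r$ times, so $\sum\ln\beta_i\le\sigma_1r+Cm^{-0.001}r$. Finally, $\ln k!=o(r)$. ∎

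### 2.2. Matching moments with signs

Let $|\cdot|$ be the norm on $\mathcal P^*$ dual to $\|\cdot\|$, and let $\mathcal B$ be its unit ball. For $x\in[0,m]$ define $V(x)\in m\mathcal B$ by $V(x)(p)=\int_0^xp$.

**Proposition 2.3.** *Let $\mu_1,\varepsilon\in(0,1)$, $0<\sigma_1<\mathsf h(\mu_1)$ and $A\ge1$. There are arbitrarily large $m$ with the following property.*

*Given intervals $I_j\subset(j-1,j)$ of length $\varepsilon$, $1\le j\le m$, there exist $x_j\in I_j$ and $s^*\in\{\pm1\}^m$ with $\sum s_j^*\ge\mu_1m$ such that, for every $y\in\varepsilon_1\mathcal B$, some $s\in\{\pm1\}^m$ satisfies $\sum s_j=\sum s^*_j$ and*
$$\Big|y(p)-\sum_j(s_j-s^*_j)\int_0^{x_j}p\,\Big|\le3m^3\quad\text{for all }p\in\mathcal D. \tag{2.4}$$
*This remains true if each $x_j$ is moved within $[0,m]$ by at most $e^{-m}$.*

*Proof.* Fix $\sigma_2\in(\sigma_1,\mathsf h(\mu_1))$. By Stirling's formula, there are an integer $\ell$ and a set $\mathcal S\subset\{\pm1\}^{\ell-1}$ with $\#\mathcal S\ge2e^{\sigma_2\ell}$ whose elements have a common sum at least $\mu_1\ell+1$.

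Let $m$ be a large multiple of $\ell$, and divide $[0,m]$ into closed *cells* of length $\ell$. Reserve the last index of each cell, and call the other indices *free*. The free signs in each cell will always form an element of $\mathcal S$. Hence every sign vector we use has sum at least $\mu_1m$.

*Step 1. We build $J=\lceil2\log_2m\rceil$ adjustable switches from the reserved indices.* Split these indices into $J$ arithmetic progressions of step $\ell J$, and fix one progression. Let $\bar x_j$ be the midpoint of $I_j$.

Consider the $2^{k_0}$ sign sequences along this progression with period $k_0=\lfloor m^{0.9}/(\ell J)\rfloor$. Classify them by $\sum s_j$, and by the position of $\sum s_jV(\bar x_j)$ in a covering of $m^2\mathcal B$ by $(Cm^2/\varepsilon_0)^k$ sets of diameter $\varepsilon_0$. There are at most $e^{Cm^{0.82}}$ classes. So some class has more than $(k_0+1)^{\sqrt m}$ elements, and it contains two sequences $s',s''$ which differ in more than $\sqrt m$ places per period. Their difference $d_j=s''_j-s'_j$ satisfies
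$$\sum d_j=0,\qquad \bar Z:=\sum d_jV(\bar x_j)\in\varepsilon_0\mathcal B .$$

Lemma 2.1 applies to $\{\bar x_j:d_j\ne0\}$. By duality, each $y\in\mathcal P^*$ can be written as $y(p)=\sum d_jt_jp(\bar x_j)$ with $\sum|t_j|\le e^{m^{0.46}}|y|$. Doing this on an Auerbach basis gives a linear choice $t(y)$, with $\sum|t_j(y)|\le L|y|$ for $L=ke^{m^{0.46}}$. For $|y|\le8\varepsilon_1$, the points $\bar x_j+t_j(y)$ lie in $I_j$, and Markov's inequality gives
$$\Big|\sum d_jV(\bar x_j+t_j(y))-\bar Z-y\Big|\le CL^2\varepsilon_1^2\le4\varepsilon_1 .$$
By Brouwer's theorem, $\sum d_jV(x_j)$ therefore takes every value in $\bar Z+\mathcal C$ as the $x_j$ vary in $I_j$. Here $\mathcal C:=4\varepsilon_1\mathcal B$.

The $J$ progressions give vectors $\bar Z_1,\dots,\bar Z_J$. For $I\subset\{1,\dots,J\}$ write $\bar Z_I=\sum_{i\in I}\bar Z_i$. The reserved points will be fixed in Step 4.

*Step 2. We choose the free points.* By John's theorem, $\mathcal P$ has a Euclidean norm with
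$$\{\|p\|_e\le m\}\subset\mathcal D\subset\{\|p\|_e\le m\sqrt k\}.$$
Give $\mathcal P^*$ the dual Euclidean norm, and use the corresponding Lebesgue measures. Put $v_0=\operatorname{vol}\mathcal K_\emptyset$. By (2.1), $v_0\ge e^{-Cm}$.

Choose the free $x_j$ independently and uniformly in $I_j$. For fixed points, let $\nu$ be the law of the *free sum* $\sum_{j\text{ free}}s_jV(x_j)$ when the cells receive independent uniform elements of $\mathcal S$. Set
$$g=\nu*\psi,\qquad \psi(y)=(2\pi)^{-k/2}e^{-\|y\|_e^2/2}\,\mathbf 1_{\{\|y\|_e<m\}} .$$
Write $g=g_0+g_1$, where $\hat g_0=\hat g\,\mathbf 1_{\mathcal L}$ and $\mathcal L=\{p:\|p\|\le e^{m^{0.31}}\}$. We claim that, for some choice of the free points,
$$\|g_1\|_2^2\le e^{-cm^{0.6}}\|g_0\|_2^2 . \tag{2.5}$$

For $p\in\mathcal D\setminus\mathcal L$, let $E(p)$ be the union of the cells on which $\max|p|>m$. Then $p\in m\mathcal K_{E(p)}$, and (A1) gives $|E(p)|\ge m^{0.6}$. The set $E(p)$ has at most $k$ components, so only $e^{Ck\ln m}$ such sets occur.

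In all but at most $6k$ cells of $E(p)$, the polynomial $p$ is monotone and $|p|>m$ throughout the cell. For such a cell, expanding the square and using (A4) gives
$$\mathbb E\,\Big|\frac1{\#\mathcal S}\sum_{s\in\mathcal S}\exp\Big(-i\sum_js_j\int_0^{x_j}p\Big)\Big|^2\le\frac1{\#\mathcal S}+\frac C{\varepsilon m}\le e^{-\sigma_2\ell}.$$
The cells are independent, so $\mathbb E|\hat\nu(p)|^2\le e^{-\sigma_2|E(p)|+Ck}$. Also $|\hat\psi|\le1$, and comparison with the full Gaussian gives $\int_{\mathcal P\setminus\mathcal D}|\hat\psi|^2\le e^{-m^2/3}$. Lemma 2.2 now yields
$$\mathbb E\|\hat g_1\|_2^2\le\sum_Ee^{-\sigma_2|E|+Ck}\,m^ke^{(\sigma_1+o(1))|E|}v_0+e^{-m^2/3}\le e^{-cm^{0.6}}v_0 .$$

On the other hand, $g\ge0$ has mass at least $\frac12$. Moreover $|y(p)|\le1$ for $y\in\operatorname{supp}g$ and $p\in m^{-3}\mathcal K_\emptyset$. Hence $\|\hat g_0\|_2^2\ge m^{-3k}v_0/16$ for every choice of the points. This proves (2.5), and we fix such a choice.

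*Step 3. We find small balls which are almost covered.* Call $x\in\mathcal P^*$ a *hole* if $g(x)=0$. Any other point is within Euclidean distance $m$ of a free sum. Define
$$O(x)=\sup_{|y|\le2J\varepsilon_0}|g_0(x+y)-g_0(x)|,\qquad S(x)=\sum_I\frac1{\operatorname{vol}\mathcal C}\int_{\mathcal C}|g_1(x-\bar Z_I+y)|^2dy .$$
The function $g_0$ is real and entire. In an Auerbach basis for $|\cdot|$ it satisfies $\|\partial^\alpha g_0\|_2\le e^{m^{0.31}|\alpha|}\|g_0\|_2$. Its Taylor series gives
$$\|O\|_2\le\big(\exp(2kJ\varepsilon_0e^{m^{0.31}})-1\big)\|g_0\|_2\le\tfrac14\|g_0\|_2 .$$
Also $\int S=2^J\|g_1\|_2^2$. By (2.5), some $x^0$ therefore satisfies
$$4O(x^0)^2+e^{m^{0.55}}S(x^0)<g_0(x^0)^2 .$$
Let $U_0$ be the set of $y\in\mathcal C$ such that $x^0-\bar Z_I+y$ is a hole for at least one $I$. At such a hole, $|g_1|=|g_0|\ge|g_0(x^0)|/2$. Thus
$$\operatorname{vol}U_0\le4e^{-m^{0.55}}\operatorname{vol}\mathcal C . \tag{2.6}$$

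*Step 4. We remove the holes with the switches.* Put $\mathcal C'=\mathcal C/(2J)$. For measurable $U$ we have $\int\operatorname{vol}(U\cap(U+y))\,dy=(\operatorname{vol}U)^2$. So we can choose $y_1,\dots,y_J\in\mathcal C'$ successively such that $U_i=U_{i-1}\cap(U_{i-1}+y_i)$ satisfies
$$\frac{\operatorname{vol}U_i}{\operatorname{vol}\mathcal C'}\le\Big(\frac{\operatorname{vol}U_{i-1}}{\operatorname{vol}\mathcal C'}\Big)^2 .$$
By (2.6), the initial ratio is at most $4(2J)^ke^{-m^{0.55}}\le e^{-1}$. Hence $\operatorname{vol}U_J\le e^{-m^2}\operatorname{vol}\mathcal C$. By Step 1, we can fix the reserved points so that the $i$-th switch has $\sum d_jV(x_j)=\bar Z_i+y_i$.

Let $y\in\varepsilon_1\mathcal B=\mathcal C/4$. The ball $y+e^{-m}\mathcal C$ has larger volume than $U_J$, so it contains a point $y'\notin U_J$. Then, for some $I$,
$$y'-\sum_{i\in I}y_i\in\mathcal C\setminus U_0 .$$
In particular, $x^0+y'-\sum_{i\in I}(\bar Z_i+y_i)$ is within Euclidean distance $m$ of a free sum.

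Use the signs of that free sum. Use $s''$ on the switches in $I$, and $s'$ on the others. Let $Y$ be the sum of $s'_jV(x_j)$ over all reserved indices. By (2.1), the resulting vector $s$ satisfies
$$\Big|\Big(x^0+Y+y-\sum_js_jV(x_j)\Big)(p)\Big|\le m^2\sqrt k+1\le m^3\quad(p\in\mathcal D).$$
Its sum $\sum s_j$ does not depend on $y$.

Let $s^*$ be the vector obtained for $y=0$. Subtraction gives (2.4) with $2m^3$ on the right. By (2.1), moving each point by at most $e^{-m}$ adds at most $1$. All the estimates are uniform in the intervals $I_j$. ∎

### 2.3. Causal filters

Order $\mathbb Z^d$ lexicographically, so that $n\succ0$ when its first nonzero coordinate is positive. A sequence is *causal* if it is supported in $\{n\succeq0\}$. The causal sequences form a closed convolution subalgebra of $\ell^1(\mathbb Z^d)$.

A *profile of mass $\sigma$* is an even nonnegative $W\in C_c^\infty(\mathbb R^d)$ with $\int W=(2\pi)^d\sigma$. Put $W_\rho(\xi)=\rho^{-d}W(\xi/\rho)$ and
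$$K=(d+1)^2+1,\qquad f(z)=(1-z)^K\exp\Big(-\sigma\frac{1+z}{1-z}\Big)\quad(|z|\le1).$$
Setting $z=e^{-i\xi_d}$, we identify $f$ with a sequence on the last axis.

**Lemma 2.4.** *Let $W$ be a profile of mass $\sigma$. For small $\rho$ there is a real, causal, rapidly decreasing sequence $a=a_\rho$ such that $a_\rho\to f$ in $\ell^1$ as $\rho\to0$, and*
$$|\partial^\alpha\hat a|\le C_We^{-W_\rho}\quad\text{on }[-\pi,\pi]^d,\quad|\alpha|\le d+1. \tag{2.7}$$

*Proof.* After rescaling $\rho$, we may assume that $W$ is supported in the unit ball. The Fourier coefficients of $W_\rho$ are $w_n=(2\pi)^{-d}\hat W(\rho n)$. Set
$$\Phi(\xi)=\sigma+2\sum_{n\succ0}w_ne^{-in\cdot\xi},\qquad\hat a=(1-z)^Ke^{-\Phi}.$$
Then $a$ is real and causal, $\operatorname{Re}\Phi=W_\rho$, and $|\partial^\alpha\Phi|\le C\rho^{-d-|\alpha|}$.

A lattice line parallel to $e_d$, other than the axis, lies wholly inside or wholly outside $\{n\succ0\}$. Its contribution to $\Phi$ is a partial Fourier coefficient of $W_\rho$ times a character, and so it vanishes for $|\xi_d|>\rho$. For these $\xi$ we obtain
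$$\Phi(\xi)=(2\pi)^{-d}\int\frac{1+ze^{i\xi'_d}}{1-ze^{i\xi'_d}}\,W_\rho(\xi')\,d\xi' . \tag{2.8}$$
Treating $|\xi_d|\le2\rho$ and $|\xi_d|>2\rho$ separately, we find $|\partial^\alpha\Phi|\le C|\xi_d|^{-(d+1)|\alpha|}$ for $1\le|\alpha|\le d+1$. Hence
$$|\partial^\alpha\hat a|\le C|\xi_d|e^{-W_\rho}\quad(|\alpha|\le d+1).$$
The same derivatives of $f$ are $O(|\xi_d|)$. By (2.8), $\hat a\to f$ smoothly away from $\xi_d=0$. Thus $\hat a\to f$ in $C^{d+1}(\mathbb T^d)$, which implies convergence in $\ell^1$. ∎

Write $\nu\equiv\nu'$ if $\varphi*\nu=\varphi*\nu'$ for every Schwartz function $\varphi$ with spectrum in $\{|\xi|<\theta\}$. The number $\theta\in(0,1)$ will be reduced finitely many times. It may depend on $m$, but not on $\rho$ or on the datum.

For a nonnegative $\gamma\in\ell^1$, call a real measure $\nu$ *$\gamma$-reducible* if
$$\nu\equiv c+a*b,\qquad c\text{ causal},\qquad b,c\text{ real},\qquad |b|,|c|\le\gamma .$$

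A *cutoff* is a function $\chi\in C_c^\infty(\mathbb C)$ which equals $1$ near $0$ and satisfies $\bar\partial\chi(\zeta)=O(|\operatorname{Re}\zeta|)$. Examples are $\chi(x+iy)=\chi^{(1)}(x)\big(\chi^{(2)}(y)-ix\,\partial_y\chi^{(2)}(y)\big)$, where $\chi^{(1)},\chi^{(2)}\in C_c^\infty(\mathbb R)$ equal $1$ near $0$.

**Lemma 2.5.** *Let $\chi$ be a cutoff supported in $\{|\zeta|<2\}$. For small $\rho$ there is $\gamma\ge0$ with*
$$\|\gamma\|_1\le C(d,\sigma)\int\frac{|\bar\partial\chi(\zeta)|}{|\operatorname{Re}\zeta|\,|\zeta|^K}\,dA(\zeta)$$
*and the following property. Let $\nu$ be a finite real measure on the last axis whose transform $g(\zeta)=\int e^{-\zeta x_d}d\nu$ is holomorphic near $\operatorname{supp}\chi$. If $|g|\le e^{-2\sigma(\operatorname{Re}(1/\zeta))_+}$ on $\operatorname{supp}\bar\partial\chi$, then $\nu$ is $\gamma$-reducible.*

*Proof.* Regard $\tilde g=\chi g$ as a function of $z=e^{-\zeta}$. On the unit circle it agrees with $\hat\nu$ near $\xi_d=0$. The Cauchy–Pompeiu formula reads
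$$\tilde g(z)=\frac1\pi\int\frac{\bar\partial\tilde g(z')}{z-z'}\,dA(z').$$
On $|z|=1$, the Fourier coefficients of $(z-z')^{-1}$ have $\ell^1$ norm $|1-|z'||^{-1}$. They are causal if $|z'|>1$.

For $|z'|<1$, put $a^\flat(z')=\sum_{j\ge0}a_{je_d}z'^j$ and write
$$\frac1{z-z'}=\frac{1-\hat a/a^\flat(z')}{z-z'}+\hat a\,\frac1{a^\flat(z')(z-z')} . \tag{2.9}$$
The first term is causal. Indeed, $(1-a^\flat(z)/a^\flat(z'))/(z-z')$ is holomorphic in the disc, and the coefficients of $\hat a-a^\flat(z)$ lie on full lines contained in $\{n\succ0\}$.

By Lemma 2.4, $a^\flat\to f$ uniformly on the closed disc, where $f$ vanishes only at $1$. So, for small $\rho$, we have $\|a\|_1\le\|f\|_1+1$, and at the relevant points $z'=e^{-\zeta}$,
$$|a^\flat(z')|\ge\tfrac12|f(z')|\ge c|\zeta|^Ke^{-2\sigma\operatorname{Re}(1/\zeta)} .$$
Inserting (2.9) into the integral gives $\tilde g=\hat c+\hat a\hat b$. To obtain $\gamma$, integrate the absolute values of the coefficients of the kernels against the assumed bound for $|g|$. Finally, take real parts of $b$ and $c$. ∎

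We can now pass the error in (2.4) on to later lattice points.

**Lemma 2.6.** *Let $0<\sigma<\sigma_1$. There is $A\ge1$ such that the following holds for all large $m$, every profile of mass $\sigma$, and all small $\rho$. There is $\gamma$ with $\|\gamma\|_1\le\varepsilon_1/(2m)$ for which every real measure $\nu$ on $[0,m]$ satisfying*
$$|\nu|([0,m])\le3m^2,\qquad\Big|\int p\,d\nu\Big|\le3m^3\quad(p\in\mathcal D)$$
*is $\gamma$-reducible, once it is placed on the last axis with $m+\frac12$ at the origin.*

*Proof.* By the Hahn–Banach and Riesz theorems, there is a measure $\tau$ on $[m,\infty)$ which has the same moments as $\nu$ of orders less than $k$, and
$$\int e^{\kappa(x-m)}d|\tau|\le3m^3\varepsilon_2 .$$
Make the translation in the statement. Split $\tau$ into its parts on $[j-\frac12,j+\frac12)$, $j\ge0$. Apply Lemma 2.5, with one fixed cutoff, to each part after recentring and normalizing it. This shows that $\tau$ is reducible, with a majorant independent of $\nu$ and of norm at most $Cm^3\varepsilon_2/\kappa$.

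Let $g$ be the transform of $\nu-\tau$, and put $x=\operatorname{Re}\zeta+\kappa$. In the half-plane $x>0$, the function $g$ is holomorphic and bounded by $m^3e^{(m+1)x}$. It vanishes to order $k$ at $0$. Dividing by the corresponding Blaschke factor gives
$$|g(\zeta)|\le m^3e^{(m+1)x}\Big|\frac{\zeta}{\zeta+2\kappa}\Big|^k\le m^3\exp\Big((m+1)x-\frac{2\sigma_1x}{|\zeta+2\kappa|^2}\Big). \tag{2.10}$$

Choose $r$ with $\sigma_1r^2>\sigma(r+2)^2$. Choose a cutoff $\chi$, supported in $\{\operatorname{Re}\zeta>-\frac12\}$, which equals $1$ near $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le r\}$. On $\operatorname{supp}\bar\partial\chi$,
$$\frac{2\sigma_1}{|\zeta+2|^2}-\frac{2\sigma\,\mathbf 1_{\{\operatorname{Re}\zeta>0\}}}{|\zeta|^2}\ge c_0>0 .$$
Take $A^2\ge3\sigma_1^2/c_0$, so that $c_0\kappa^{-2}\ge3m$.

On the support of $\bar\partial[\chi(\cdot/\kappa)]$ we have $x\ge\kappa/2$ and $x\ge(\operatorname{Re}\zeta)_+$. There (2.10) gives
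$$|g|\,e^{2\sigma(\operatorname{Re}(1/\zeta))_+}\le m^3e^{x(m+1-c_0\kappa^{-2})}\le m^3e^{-\kappa m/2}.$$
By Lemma 2.5, $\nu-\tau$ is reducible, with a majorant independent of $\nu$ and of norm at most $C\kappa^{-K}m^3e^{-\kappa m/2}$. Both majorants have norm $o(\varepsilon_1/m)$, with constants independent of the profile. ∎

### 2.4. Choosing the signs on the whole space

Say that $\eta$ has property $\mathbf S(\mu,\sigma)$ if, for each profile $W$ of mass $\sigma$, there are $C,\theta,\rho_0>0$ such that the following holds. Whenever $\rho<\rho_0$ and $\|u_0\|_\infty\le\mu$, there are signs $q_n$ with
$$\Big\|\varphi*\Big(u_0-\sum_nq_n\delta_{n+\eta_n}\Big)\Big\|_\infty\le C\sum_{|\alpha|\le d+1}\int|\partial^\alpha\hat\varphi|\,e^{-W_\rho}\,d\xi \tag{2.11}$$
for every Schwartz function $\varphi$ with spectrum in $\{|\xi|<\theta\}$.

**Theorem 2.7.** *Let $\mu\in(0,1)$ and $0<\sigma<\mathsf h(\mu)$. The perturbations with property $\mathbf S(\mu,\sigma)$ include an open dense subset of $\mathscr X$. They also include periodic elements of $\mathscr X$ arbitrarily close to $0$.*

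*Proof.* Choose $\mu<\mu_0<\mu_1<1$ and $\sigma<\sigma_1<\mathsf h(\mu_1)$, and take $A$ from Lemma 2.6. Let $\eta^0\in\mathscr X$, and let $\varepsilon>0$ be small. Fix $m$ as in Proposition 2.3 and Lemma 2.6. From now on, constants may depend on $m$.

Partition $\mathbb Z^d$ into *blocks* $Q=\{n'\}\times\{lm,\dots,lm+m-1\}$. Identify the points of each block with $\frac12,\dots,m-\frac12$. In each block apply Proposition 2.3, with intervals centred at the points $n+\eta^0_n$. This gives a perturbation $\eta^1$ within $\varepsilon$ of $\eta^0$, and a vector $s^*$ for each block. If $\eta^0=0$, we make the same choice in all blocks, so that $\eta^1$ is periodic.

It suffices to prove $\mathbf S(\mu,\sigma)$ for every $\eta\in\mathscr X$ within $e^{-m}$ of $\eta^1$.

*Step 1. We replace $u_0$ by a sequence.* Let $\nu$ be a measure with uniformly bounded variation on unit cubes, and let $\psi$ be a Schwartz function with spectrum in the unit ball. Poisson summation, applied to $\varphi(x-\cdot)\,(\psi*\nu)$, gives
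$$\psi*\nu\equiv\sum_n(\psi*\nu)(n)\,\delta_n . \tag{2.12}$$
Take real Schwartz functions $\phi$ and $\psi_1$ with such spectrum, where $\phi\ge0$, $\int\phi=1$, and $\hat\psi_1=1$ near $0$. Put $\psi_r=r^d\psi_1(r\,\cdot)$. The transform of $\psi=\phi+\psi_r-\phi*\psi_r$ equals $1$ near $0$, and $\|\psi\|_1\to1$ as $r\to0$. So $u_0\equiv y$ for a sequence $y$ with $\|y\|_\infty\le\mu_0$.

*Step 2. We make a first choice of signs.* On each block we use $s^*$ or $-s^*$. Let $\nu^0$ be the resulting sum of signed Dirac masses at the perturbed points. We claim that the choices can be made so that, on each lattice line parallel to $e_d$,
$$y-\nu^0=w'',\qquad |w|\le C. \tag{2.13}$$

First start at a given block, with $w=0$ to its left. Let $w_l$ and $v_l$ be the values of $w$ and $w'$ at $lm-\frac12$. If $\varsigma_ls^*$ is used on block $l$, then
$$v_{l+1}=v_l+Y_l-\varsigma_lM_l,\qquad w_{l+1}=w_l+mv_l+r_l,$$
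where $|Y_l|\le\mu_0m$, $\mu_1m\le M_l\le m$ and $|r_l|\le2m^2$.

Put $\beta=(\mu_1-\mu_0)/10$, $z_l=\beta w_l/m$ and $p_l=v_l+z_l$. Choose $\varsigma_l$ with $\varsigma_lp_l\ge0$. Then
$$z_{l+1}=(1-\beta)z_l+\beta(p_l+r_l/m),\qquad p_{l+1}=p_l+Y_l-\varsigma_lM_l+\beta(v_l+r_l/m).$$
Suppose that $|p_l|\le3m$ and $|z_l|\le5m$. Then $|v_l|\le8m$, $|z_{l+1}|\le5m$ and $\varsigma_l(p_l-p_{l+1})\in[0,2m]$. Hence both bounds persist. Letting the starting block tend to $-\infty$ and passing to a subsequence proves (2.13).

Regard $w$ as a measure carried by these lines, and set $y'_n=-(\partial_d\psi_r*w)(n)$. Then $|y'_n|\le Cr$. Fix $r$ so small that $\|y'\|_\infty\le\varepsilon_1/(2m)$. By (2.12),
$$u_0-\nu^0\equiv-\partial_dy' . \tag{2.14}$$
Proposition 2.3 is symmetric under a change of all signs. We may therefore rename the vector chosen on each block as $s^*$.

*Step 3. We correct the blocks in order.* If $s^*$ is replaced on a block $Q$ by a vector $s$ with the same sum, then $\nu^0$ changes by $-\partial_d\omega^Q$. In the coordinates of the block,
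$$\omega^Q=\sum_j(s_j-s_j^*)\mathbf 1_{[0,x_j]}\,dx .$$

Let $\Omega$ be a finite union of blocks. We treat its blocks in lexicographic order. On reaching $Q$, put
$$X^Q=\mathbf 1_Q\Big(y'+\sum_{Q'\subset\Omega,\ Q'\prec Q}c^{Q'}\Big),$$
where the $c^{Q'}$ have already been defined.

Suppose that $\|X^Q\|_1\le\varepsilon_1$. Then $X^Q$ defines an element of $\varepsilon_1\mathcal B$, and we choose $s$ by (2.4). Lemma 2.6 gives
$$X^Q-\omega^Q\equiv c^Q+a*b^Q,\qquad |b^Q|,|c^Q|\le\gamma(\cdot-n_Q). \tag{2.15}$$
Here $n_Q$ is the lattice point immediately after $Q$, and $c^Q$ is supported in $\{n\succeq n_Q\}$. The points $n_Q$ are distinct. So the accumulated sum of the $|c^{Q'}|$ is at most $\|\gamma\|_1\le\varepsilon_1/(2m)$ at every site. By induction, the condition $\|X^Q\|_1\le\varepsilon_1$ holds at every stage.

Let $c=\sum c^Q$ and $b=\sum b^Q$. Then $|b|,|c|\le1$, and $\sum X^Q=\mathbf 1_\Omega(y'+c)$. Summing (2.15) gives
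$$\mathbf 1_\Omega\,y'-\sum_{Q\subset\Omega}\omega^Q\equiv\mathbf 1_{\Omega^c}\,c+a*b .$$
Let $\Omega$ increase to $\mathbb Z^d$ along a sequence on which the signs in each block are eventually constant. Call the limiting signs $q_n$. After convolution with $\partial_d\varphi$, the term supported outside $\Omega$ tends to $0$ pointwise. By (2.14), the left side of (2.11) is therefore at most
$$\sup_x\sum_n|(\partial_d\varphi*a)(x-n)|\le C\sum_{|\alpha|\le d+1}\|\partial^\alpha(\xi_d\,\hat\varphi\,\hat a)\|_{L^1} .$$
Now (2.7) gives (2.11). ∎

### 2.5. Proof of Theorem 1.1

By scaling, take $N=1$ and $T=t$.

**(i)** Suppose that $\mathcal E_\eta(t,\mu)<e^{-H}$, with $H=H_\sigma(t)$, along a sequence $t\to\infty$. Fix $\mu'\in(0,\mu)$. Let $P=[-t/2,t/2]^d$ and
$$\Xi=\{\xi\in(2\pi/t)\mathbb Z^d:\ 0<t|\xi|^2\le H\}.$$
Then $\#\Xi=O(t^d/H)$. Consider the data
$$u_0=\mu'+\sum_{\xi\in\Xi}\alpha_\xi\big(\cos(\xi\cdot x)+\sin(\xi\cdot x)\big),\qquad\alpha_\xi\in5e^{-H+t|\xi|^2}\mathbb Z\cap[0,t^{-d}] .$$
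For large $t$ they are bounded by $\mu$. By (1.3), the logarithm of their number is at least
$$\sum_{\xi\in\Xi}(H-t|\xi|^2)-C\,\#\Xi\,\ln t=(\sigma+o(1))\,t^d .$$
The functions in the sum are orthonormal for the normalized measure on $P$. So two different data give solutions whose difference at time $t$ has supremum at least $5e^{-H}$ on $P$.

For each datum choose signs with $\|R\|_\infty<e^{-H}$. Put $D=\sqrt{tH}\ln t=o(t)$, and let $I$ be the set of lattice points in $[-t/2-D,t/2+D]^d$. On $P$,
$$\sum_{n\notin I}G_t(x-\lambda_n)\le Ce^{-D^2/(32t)}\le e^{-H}.$$
Hence different data have different sign vectors $(q_n)_{n\in I}$.

Next integrate (1.2) over $P$. The integrals $\int_PG_t(x-\lambda_n)\,dx$ lie in $[0,1]$. They tend to $1$ uniformly, except for $o(t^d)$ indices $n\in I$. Therefore $\sum_{n\in I}q_n=(\mu'+o(1))\,\#I$, uniformly in the datum. There are at most $\exp((\mathsf h(\mu')+o(1))t^d)$ such sign vectors. Thus $\sigma\le\mathsf h(\mu')$, and letting $\mu'\to\mu$ contradicts $\sigma>\mathsf h(\mu)$.

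**(ii)** Let $\mathscr G$ consist of the $\eta\in\mathscr X$ which have property $\mathbf S(\mu',\sigma')$ for all rational $\mu'\in(0,1)$ and rational $\sigma'\in(0,\mathsf h(\mu'))$. This set is residual by Theorem 2.7.

Given $\mu$ and $\sigma$, choose such a pair with $\mu'>\mu$ and $\sigma'>\sigma$. Fix $\sigma''\in(\sigma,\sigma')$, and put $H=H_{\sigma''}(t)$ and $\rho=\sqrt{H/t}$. Then $\rho\to0$ as $t\to\infty$, while $H\rho^d$ is independent of $t$. By (1.3), there is a profile $W$ of mass $\sigma'$ with $W\ge H\rho^d(1-|\xi|^2)_+$. It satisfies
$$t|\xi|^2+W_\rho(\xi)\ge H\quad\text{for all }\xi .$$

Apply (2.11) to the function $\varphi$ whose transform is $e^{-t|\xi|^2}$ times a fixed smooth function, supported in $\{|\xi|<\theta\}$ and equal to $1$ near $0$. Integration by parts gives $|G_t-\varphi|\le Ce^{-ct}(1+|x|)^{-d-1}$. Hence
$$\|R\|_\infty\le Ct^{d+1}e^{-H}+Ce^{-ct}\le e^{-H_\sigma(t)}$$
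for large $t$. The asymptotic formula follows from this and (i).

**(iii)** Repeat the proof of (ii) with a periodic perturbation given by Theorem 2.7 for the pair $(\mu',\sigma')$. ∎

## 3. A one-bit sampling theorem

The same perturbed lattices give a one-bit form of the Shannon–Whittaker formula.

**Theorem 3.1.** *Let $\eta\in\mathscr G$, $\mu\in(0,1)$, $\beta>1$ and $0<\sigma<\beta^{-d}\mathsf h(\mu)$. Let $\varphi$ be a Schwartz function whose transform equals $1$ near $[-\pi,\pi]^d$ and is supported in $[-\beta\pi,\beta\pi]^d$. For all large $N$, every real function $F$ with spectrum in $[-\pi,\pi]^d$ and $\|F\|_\infty\le\mu$ admits signs $q_n$ with*
$$\Big\|F-N^{-d}\sum_nq_n\,\varphi(\cdot-\lambda_n)\Big\|_\infty\le e^{-\sigma N^d}.$$
*If $\mu$, $\beta$ and $\sigma$ are fixed first, $\eta$ may instead be chosen periodic and arbitrarily small.*

*Proof.* Choose rational $\mu'\in(\mu,1)$ and $\sigma'$ with $\beta^d\sigma<\sigma'<\mathsf h(\mu')$. There is a profile $W$ of mass $\sigma'$ with $W\ge\sigma''>\sigma$ on $[-\beta\pi,\beta\pi]^d$. Apply (2.11) with $\rho=1/N$, the datum $F(\cdot/N)$ and the kernel $N^{-d}\varphi(\cdot/N)$. Since $\varphi*F=F$, the error is at most $CN^{d+1}e^{-\sigma''N^d}$. The last assertion follows from Theorem 2.7. ∎

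Taking $\beta$ close to $1$ gives every exponent below $\mathsf h(\mu)N^d$.

## 4. Application to controllability

Fix $0\le\tau<T$ and $\mu\in(0,1)$. We take the impulse system of [16] with bounded states and bang-bang controls:
$$\begin{cases}\partial_ty=\Delta y,& t\ne\tau,\\ y(\tau)=y(\tau-)+N^{-d}\sum_nv_n\delta_{\lambda_n},& v_n\in\{-1,1\},\\ y(0-)=y_0,&\|y_0\|_\infty\le\mu.\end{cases}$$
The actuators have density $N^d$. Set
$$\mathsf D(\varepsilon,T)=\frac{(\ln(1/\varepsilon))^{1+d/2}}{\Gamma(2+\frac d2)\,\mathsf h(\mu)\,(4\pi T)^{d/2}} .$$

**Theorem 4.1.** *Fix a perturbation $\eta$ and $\beta\in(0,1)$. The following hold for all sufficiently small $\varepsilon>0$.*

*(i) If $\eta\in\mathscr G$ and $N^d\ge(1+\beta)\,\mathsf D(\varepsilon,T-\tau)$, then every $y_0$ has a control with $\|y(T)\|_\infty\le\varepsilon$.*

*(ii) If $\tau=0$ and $N^d\le(1-\beta)\,\mathsf D(\varepsilon,T)$, then some $y_0$ has no such control.*

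*Proof.* Take $u_0=e^{\tau\Delta}y_0$ and $q=-v$. Then $y(T)$ is the remainder in (1.2) at time $T-\tau$. By the maximum principle, $\|u_0\|_\infty\le\mu$, and $\mathcal E_\eta(t,\mu)$ is nonincreasing in $t$. So it suffices to treat the case of equality in each condition on $N$. In that case
$$H_{\mathsf h(\mu)}\big((T-\tau)N^2\big)=(1\pm\beta)^{2/(d+2)}\ln(1/\varepsilon),$$
and Theorem 1.1 gives both assertions. ∎

**Remark 4.2.** With real strengths and $L^2$ states, a density of order $(\ln(1/\varepsilon))^{d/2}$ is sufficient [16, Theorem 4.4]. The bang-bang density above has exactly one more factor $\ln(1/\varepsilon)$. For $\tau>0$ we do not claim that the constant in (i) is optimal.

## 5. Appendix

We used the following classical facts. In (A1)–(A3), $p$ is a polynomial of degree at most $k$ and $I$ is a compact interval; see [1].

**(A1) Remez.** If $|p|\le1$ on $I$ outside a set of measure at most $s|I|$, where $s\le\frac12$, then $|p|\le e^{3k\sqrt s}$ on $I$.

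**(A2) Bernstein–Walsh.** If $|p|\le1$ on $I$ and $z\in\mathbb C$ satisfies $\operatorname{dist}(z,I)\le s|I|$, then $|p(z)|\le(1+C\sqrt s+Cs)^k$, with $C$ absolute.

**(A3) Markov and Bernstein.** We have $\max_I|p'|\le2k^2|I|^{-1}\max_I|p|$. A trigonometric polynomial $g$ of degree at most $k$ satisfies $\|g'\|_\infty\le k\|g\|_\infty$.

**(A4) Van der Corput** [15, Chapter VIII]. If $P$ is real and smooth, $P'$ is monotone on $I$, and $|P'|\ge\lambda$ there, then $|\int_Ie^{iP}|\le C/\lambda$, with $C$ absolute.

**(A5) John and Auerbach** [18]. A symmetric convex body in $\mathbb R^k$ lies between an ellipsoid and its dilate by $\sqrt k$. A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
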